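# A classification of the multistep methods that admit a probabilistic model

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which linear multistep methods for initial value problems are posterior means under a prior that does not depend on the mesh. The prior may be any mean-square continuously differentiable process. It need not be Gaussian, Markov or stationary, and the derivative observations may carry noise of any bounded variance. We show that, apart from Euler's methods, the answer is one explicit family: the steady states of Kalman filters on integrated Wiener processes. Moreover, every prior that produces such a method has, on small scales and on average over time, the second moments of an integrated Wiener process. As a consequence, an Adams or backward differentiation formula has a probabilistic model if and only if its order is at most two, and no weakly stable method has one. For exact observations, there is exactly one filtering formula and one prediction formula of each order $p\ge2$.

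**Keywords** Initial value problems · Linear multistep methods · Filtering · Integrated Wiener processes · Eulerian polynomials · Probabilistic numerics

## 1 Introduction

Some classical numerical rules are posterior means. Diaconis [4] proposed to ask of every standard algorithm whether this is the case, and for which prior. Matches have since been found for quadrature rules [7] and for single Runge–Kutta steps [9].

For multistep methods, Schober, Särkkä and Hennig [10] required the model to be *globally defined*, that is, independent of the mesh. They showed that Kalman filtering on the $q$-times integrated Wiener process IWP($q$) gives the trapezoidal rule for $q=1$. For $q=2$, its steady state is a third order Nordsieck method which is neither an Adams method nor a backward differentiation formula (BDF). Teymur et al. [13] obtain all Adams methods from Gaussian conditioning, but their prior is rebuilt on a moving window at every step. Kersting et al. [8] compute the steady state for $q=1$ with observation noise and prove convergence rates, and Tronarp et al. [14] extend the observation model.

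All of these works start from a chosen prior. They leave open whether the higher order formulas used in practice have a globally defined prior that has not yet been found.

In this paper, we settle this question. Theorem 1 lists all convergent linear multistep methods that have a globally defined model. Theorem 2 shows that such a method also dictates the small-scale structure of its prior. Table 1 gives the outcome for the standard formulas.

**Table 1** Globally defined models for classical methods. Here $R$ is the observation variance, and the Wiener process has unit intensity.

| Method | Model exists? | A model |
|---|---|---|
| Explicit and implicit Euler | ✓ | IWP(2), $R=1$ |
| Adams–Bashforth, order 2 | ✓ | IWP(1), $R=0$ |
| Trapezoidal rule | ✓ | IWP(1), $R=0$ [10] |
| BDF, order 2 | ✓ | IWP(1), $R=3h/4$ |
| Adams–Bashforth and Adams–Moulton, order $\ge3$ | × | |
| BDF, orders 3 to 6 | × | |
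| Leapfrog, Nyström, Milne–Simpson | × | |

The proof uses the fact that the orthogonality relations of a posterior mean are linear in the second moments of the prior. They can therefore be averaged over the position and the step size of the mesh, and they survive a passage to small scales. Small-scale limits of processes are a known tool [5]. The Eulerian polynomials that appear in the answer are familiar from cardinal splines and their quadrature rules [11, 12] and from sampled stochastic systems [15]. To our knowledge, the converse statement, that no other prior produces any other method, is new.

### 1.1 Problem description

Consider the scalar problem $y'=f(t,y)$ on $[0,T]$ with given $y(0)$. A linear multistep method computes

$$\sum_{i=0}^k\alpha_iy_{n-i}=h\sum_{i=0}^k\beta_iz_{n-i}\tag{1}$$

from approximations $z_n$ of $y'(t_n)$. We put $\alpha(x)=\sum\alpha_ix^i$ and $\beta(x)=\sum\beta_ix^i$.

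Throughout, a *method* has $\alpha_0=1$ and coprime $\alpha,\beta$, and it is convergent [6]. Thus $\alpha$ has no zeros in $|x|<1$ and only simple zeros on $|x|=1$, and

$$\alpha(e^{-s})-s\beta(e^{-s})=C_*s^{p+1}+O(s^{p+2}),\qquad C_*\ne0,\tag{2}$$

where $p\geq1$ is the order. We write $\alpha(x)=(1-x)\varphi(x)$, so that $\varphi(0)=1$ and $\varphi(1)=\beta(1)\neq0$. The method is *weakly stable* if $\varphi$ has a zero on the unit circle.

We ask when (1) is the map from the data $z_n$ to a posterior mean. If the prior may depend on the mesh, the answer is always yes: draw the $z_n$ independently, compute the $y_n$ from (1), and join these values and slopes by Hermite interpolation. The question has content only under global definition.

We write $\|X\|=(\mathbb E|X|^2)^{1/2}$ for random variables, $BX(t)=X(t-h)$ for the backward shift, and $\hat\mu(\xi)=\int e^{-i\xi s}\mu(ds)$. The degree of a Laurent polynomial is its largest exponent.

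## 2 From multistep formulas to probabilistic models

### 2.1 Globally defined models

As in [8, 10], evaluations of $f$ are treated as observations of the derivative of the solution. We do not use the stricter notion of a Bayesian method from [1].

**Definition 1** A *model* consists of a mean-square continuously differentiable process $Y$ on $[0,T]$, which does not depend on the mesh, and a bounded Borel function $R_h(t)\ge0$ of $(h,t)$. With $Z=Y'$, the observations at step size $h$ are

$$z(t)=Z(t)+\nu(t),\qquad \nu(t)=R_h(t)^{1/2}\eta_{\lfloor t/h\rfloor},$$

where the $\eta_n$ are independent standard normal variables, independent of $Y$.

Fix a *lag* $d\in\{0,1\}$. Let $\mathcal V(t)$ be the space of square integrable functions of $Y(0)$ and the observations $z(t-jh)$, $d\le j\le t/h$. Let $P_t$ be the orthogonal projection onto $\mathcal V(t)$. The posterior mean and its error are

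$$m(t)=P_tY(t),\qquad e(t)=Y(t)-m(t).$$

For $d=0$, this is the filtering mean. For $d=1$, it is the predicted mean, and in that case we consider only explicit methods ($\beta_0=0$).

Letting $t$ vary amounts to using all meshes $t_n=\theta+nh$ with $0\le\theta<h$. The same prior must therefore serve whatever the length of the first step. We suppress the dependence on $h$. The map $(h,t)\mapsto m(t)$ is measurable, because it is a limit of projections onto finitely many bounded continuous functions of the data.

### 2.2 Agreement between a model and a method

Exact agreement is too much to ask, since even the IWP(2) filter reaches its steady state only in the limit. We therefore compare the local error $\ell$ of the method under the model with the defect $D$ of the posterior mean in (1):

$$\ell=h^{-1}\alpha(B)Y-\beta(B)z,\qquad D=h^{-1}\alpha(B)m-\beta(B)z.$$

If $Z$ is a polynomial of degree less than $p$ with random coefficients, the method makes no discretization error. We exclude these priors throughout.

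**Definition 2** A model *weakly reproduces* a method with lag $d$ if, for every compact $J\subset(0,T)$,

$$\|D(t)\|\le\delta(h)\big(\|\ell(t)\|+h^p\big),\qquad t\in J,\tag{3}$$

with $\delta(h)\to0$ as $h\to0$. It *reproduces* the method if one can take $\delta(h)=O(h^{1/2+\epsilon})$ for some $\epsilon>0$.

Weak reproduction says only that the posterior mean obeys the formula up to a term of smaller order than the formula's own error. The exponent $1/2$ is motivated by accumulation: $n$ uncorrelated local errors add up like $\sqrt n$, while $n$ defects may add up like $n$. Exact agreement implies reproduction, and so does agreement up to $\|D\|=O(h^{p+1})$.

### 2.3 The admissible methods

Define the Eulerian polynomials by $\sum_{j\ge1}j^nx^j=xA_n(x)/(1-x)^{n+1}$. The polynomial $A_n$ has degree $n-1$. For an integer $q\ge1$ and $r\ge0$, put $U(x)=(1-x)(1-x^{-1})$ and

$$E_{q,r}(x)=\frac{x^{1-q}A_{2q-1}(x)}{(2q-1)!}+rU(x)^q,\qquad F_q(x)=\frac{x^{1-q}A_{2q}(x)}{(2q)!}.$$

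The Lipschitz summation formula states that $\sum_{l\in\mathbb Z}(s+2\pi il)^{-n}=\frac1{(n-1)!}\sum_{j\ge1}j^{n-1}e^{-js}$ for $n\ge2$ and $\operatorname{Re}s>0$. By continuation to $x=e^{-i\xi}$, it gives

$$E_{q,r}=U^q\Big(r+\sum_l\frac1{(\xi+2\pi l)^{2q}}\Big),\qquad F_q=(1-x)U^q\sum_l\frac1{i(\xi+2\pi l)^{2q+1}}.\tag{4}$$

Hence $E_{q,r}$ is positive on the unit circle, is symmetric under $x\mapsto1/x$, and equals $1$ at $x=1$. It has a unique factorization

$$E_{q,r}(x)=\varphi_{q,r}(x)\,\varphi_{q,r}(1/x)\big/\varphi_{q,r}(1)^2,$$

where $\varphi_{q,r}$ is a real polynomial with $\varphi_{q,r}(0)=1$ and all zeros in $|x|>1$. Both $E_{q,r}$ and $\varphi_{q,r}$ have degree $q-1$ if $r=0$, and degree $q$ if $r>0$.

Let $\beta^d_{q,r}$ be $x^d$ times the unique polynomial of degree at most $q$ for which

$$\beta^d_{q,r}(x)=\frac{(1-x)\varphi_{q,r}(x)}{-\log x}+O\big((1-x)^{q+1}\big),\qquad x\to1.\tag{5}$$

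We denote by $M^d_{q,r}$ the method with polynomials $(1-x)\varphi_{q,r}$ and $\beta^d_{q,r}$, after cancelling any common factor. It is convergent and has order at least $q+1$. The *Euler method of lag $d$* is $y_n=y_{n-1}+hz_{n-d}$.

**Theorem 1** *A method is reproduced with lag $d$ by some model if and only if it is the Euler method of lag $d$ or one of the methods $M^d_{q,r}$, $q\ge1$, $r\ge0$. The method $M^d_{q,r}$ is reproduced, with exponentially small defect, by the IWP($q$) with $R_h=rh^{2q-1}$.*

Necessity is proved in Sec. 3 and sufficiency in Sec. 4.

### 2.4 Detailed example

Let $q=1$ and write $r=\lambda/(1-\lambda)^2$ with $0\le\lambda<1$. Then $\varphi_{1,r}=1-\lambda x$, and $M^0_{1,r}$ is

$$y_n-(1+\lambda)y_{n-1}+\lambda y_{n-2}=\frac h2\big[(1+\lambda)z_n+(1-3\lambda)z_{n-1}\big].$$

For $\lambda=0$, this is the trapezoidal rule. The corresponding predictor $M^1_{1,0}$ has $\beta=(3x-x^2)/2$ and is the Adams–Bashforth method of order two. For $\lambda=1/3$, that is $r=3/4$, we obtain the BDF of order two.

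The last match can be checked directly on the Kalman filter for the state $(Y,Y')$. With $R=3h/4$, the predictive covariances $\operatorname{var}(Y')=3h/2$ and $\operatorname{cov}(Y,Y')=3h^2/2$ are a fixed point, and the gain is $(2h/3,\,2/3)^\intercal$. The means then satisfy

$$m_n'=\tfrac13m'_{n-1}+\tfrac23z_n,\qquad m_n=m_{n-1}+hm_n'.$$

Eliminating $m'_n$ gives $m_n-\frac43m_{n-1}+\frac13m_{n-2}=\frac23hz_n$.

For $q=2$ and $r=0$, we find $\varphi_{2,0}=1+(2-\sqrt3)x$ and

$$12\,\beta^0_{2,0}=(3+\sqrt3)+8(3-\sqrt3)x+(9-5\sqrt3)x^2.$$

The weight $(3+\sqrt3)/12$ of $z_n$ agrees with the steady-state gain in [10].

## 3 Probabilistic analysis for a classical method

In this section, a model weakly reproduces a method that is not the Euler method of lag $d$.

### 3.1 Averaging over the position of the mesh

The prior is not stationary, so we first construct a substitute for its spectral density. A *window* is a function $\chi=\chi_0^{2p+2}$, where $0\le\chi_0\in C_c^\infty(0,T)$ and $I=\{\chi>0\}$ is an interval on which $Z$ is not a polynomial of degree less than $p$. Every compact subset of $(0,T)$ lies in such an interval.

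Fix a window and put

$$(X,X')_\chi=\int\chi(t)^2\,\mathbb E[X(t)X'(t)]\,dt,\qquad\|X\|_\chi^2=(X,X)_\chi.$$

The product $\Gamma=\chi Z^{(p)}$ is a nonzero, compactly supported distribution with values in $L^2(\mathbb P)$, and it belongs to the Sobolev space $H^{-p}$. Define

$$S(\omega)=\frac{\|\hat\Gamma(\omega)\|^2}{2\pi\omega^{2p}},\qquad g(\xi)=\Big(\frac{\xi^2}{1+\xi^2}\Big)^p,\qquad N(h)=\int g(h\omega)S(\omega)\,d\omega.$$

The function $S$ is even. The function $N$ is finite, positive and increasing, and $N(h)/h^{2p}$ is decreasing. In particular, $N(h)\ge N(1)h^{2p}$ for $h\le1$. We also put

$$\bar R(h)=\int\chi^2R_h\,dt,\qquad\Lambda(h)=N(h)+\bar R(h).$$

A *local measure* $\mu$ is a compactly supported signed measure that annihilates polynomials of degree less than $p$ and consists of an integrable density and atoms at integers. It has a compactly supported Peano kernel $K$ with $\mu=K^{(p)}$, and $|\hat\mu|^2\le Cg$. We write

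$$\mu_hZ(t)=\int Z(t-hs)\,\mu(ds),\qquad\mu_hz=\mu_hZ+\sum_i\mu(\{i\})B^i\nu.$$

For $1\le j\le p$, define

$$\langle\mu,\mu'\rangle_j=\frac1{2\pi}\int\hat\mu(\xi)\overline{\hat\mu'(\xi)}\,\xi^{-2j}d\xi,\qquad\langle\mu,\mu'\rangle_\infty=\sum_i\mu(\{i\})\mu'(\{i\}).$$

These are the covariances at step size one under the IWP($j$) and under unit observation noise. The first is the $L^2$ product of the compactly supported $j$-th antiderivatives. Hence both vanish when $\mu$ and $\mu'$ are supported in disjoint intervals.

**Lemma 1** *As $h\to0$, the following hold.*

*(a) If $\|X(t)\|=O(1)$ uniformly near $\operatorname{supp}\chi$, then for fixed $j$ the $L^2(dt\otimes\mathbb P)$ norm of $\chi B^jX-B^j(\chi X)$ is $O(h^{1/2}\|X\|_\chi+h^{p+1})$.*

*(b) For local measures $\mu,\mu'$,*

$$(\mu_hZ,\mu'_hZ)_\chi=\int\hat\mu(h\omega)\overline{\hat\mu'(h\omega)}\,S(\omega)\,d\omega+o(N(h)).\tag{6}$$

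The proof is given in Appendix A. Applying (a) to the noise gives

$$(\mu_hz,\mu'_hz)_\chi=(\mu_hZ,\mu'_hZ)_\chi+\bar R(h)\langle\mu,\mu'\rangle_\infty+o(\Lambda(h)).\tag{7}$$

In particular, $\|\mu_hz\|_\chi^2=O(\Lambda)$.

### 3.2 Consequences of orthogonality

Let $u=(1-B)^pz$. The processes $\ell$ and $u$ and their shifts have the form $\mu_hz$, and inside $\langle\cdot,\cdot\rangle_j$ we identify them with their measures. The measure of $\ell$ has Fourier transform

$$\frac{\alpha(e^{-i\xi})}{i\xi}-\beta(e^{-i\xi})=C_*(i\xi)^p+O(\xi^{p+1}).\tag{8}$$

By (3), $\|D\|_\chi^2=o(\Lambda)$.

The posterior error $e$ accumulates over many steps. Its increments $a=h^{-1}(1-B)e$, however, are only as large as a local error.

**Lemma 2** *We have $a(t)\perp\mathcal V(t-h)$ and $\|a\|_\chi^2=O(\Lambda)$. Also, $\|a(t)\|=O(1)$ uniformly near $\operatorname{supp}\chi$.*

*Proof* The first claim follows from $\mathcal V(t-h)\subset\mathcal V(t)$. By definition,

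$$\varphi(B)a=h^{-1}\alpha(B)e=\ell-D.\tag{9}$$

Let $\ell^0=h^{-1}(1-B)Y-\beta^0(B)z$ be the local error of the Adams–Bashforth method of order $p$. This method is explicit, so

$$a(t)-\ell^0(t)=\beta^0(B)z(t)-h^{-1}(1-B)m(t)\in\mathcal V(t).$$

Applying $\mathrm{Id}-P_{t-h}$ to (9) therefore gives

$$a(t)=(\mathrm{Id}-P_{t-h})\Big[\ell(t)-D(t)-\sum_{i\ge1}\varphi_i\,\ell^0(t-ih)\Big].$$

Each term in the bracket satisfies both bounds. ∎

Put $c_j(h)=(a,B^{-j}u)_\chi$ and $\gamma_j(h)=(\ell,B^{-j}u)_\chi$. Lemma 2, Equation (9) and Lemma 1(a) show that, for fixed $j$,

$$c_j(h)=0\quad(j<-d),\qquad\gamma_j(h)=\sum_i\varphi_i\,c_{j+i}(h)+o(\Lambda(h)).\tag{10}$$

We turn these relations into an algebraic condition. For $i\in\{1,\dots,p,\infty\}$, define the Laurent polynomial $G_i(x)=\sum_j\langle\ell,B^{-j}u\rangle_i\,x^{-j}$. Then $G_\infty=-\beta(x)(1-x^{-1})^p$. Periodizing the integral that defines $\langle\cdot,\cdot\rangle_q$ and using (4), we obtain at $x=e^{-i\xi}$

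$$\begin{aligned}G_q+rG_\infty&=(1-x^{-1})^p\Big[\sum_l\Big(\frac{\alpha(x)}{i(\xi+2\pi l)}-\beta(x)\Big)\frac1{(\xi+2\pi l)^{2q}}-r\beta(x)\Big]\\&=(1-x^{-1})^p\,U^{-q}\,\big(\varphi F_q-\beta E_{q,r}\big).\end{aligned}\tag{11}$$

Let $\mathcal L$ be the linear space of products $\varphi\,\mathcal C$, where $\mathcal C$ is a Laurent polynomial of degree at most $d$. If $G_\infty\in\mathcal L$, coprimality forces $\varphi=1$ and $\deg\beta\le d$, and hence $\beta=x^d$. This is the excluded Euler method. Therefore

$$G_\infty\notin\mathcal L.\tag{12}$$

**Lemma 3** *Let $\varrho_n$ be positive measures on the step sizes, with supports shrinking to $0$ and with $\sup_n\int\Lambda\,d\varrho_n<\infty$. Suppose that there are real numbers $b_1,\dots,b_p,b_\infty$ such that*

$$\int(\mu_hz,\mu_h'z)_\chi\,\varrho_n(dh)\to\sum_ib_i\langle\mu,\mu'\rangle_i$$

*for all local measures. Then $G=\sum_ib_iG_i$ lies in $\mathcal L$. Moreover, $G/\varphi=\sum_jc_jx^{-j}$, where the $c_j$ are the limits of $\int c_j(h)\varrho_n(dh)$ along a subsequence.*

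*Proof* Choose a subsequence along which all these limits exist. For a finitely supported sequence $(s_j)$, the Cauchy–Schwarz inequality and Lemma 2 give

$$\Big|\sum_js_jc_j\Big|^2\le C\lim_n\int\Big\|\sum_js_jB^{-j}u\Big\|_\chi^2\,d\varrho_n\le C'\sum_js_j^2.$$

The second inequality holds because the limit is a banded Toeplitz form in $(s_j)$. Hence $(c_j)$ is square summable.

By (10), the series $\mathcal C(x)=\sum_{j\ge-d}c_jx^{-j}$ satisfies $\varphi\,\mathcal C=G$ for $|x|>1$. A rational function with a square summable expansion at infinity has no poles in $1\le|x|<\infty$. All zeros of $\varphi$ lie in that set, so $\mathcal C$ is a Laurent polynomial. ∎

### 3.3 Identification of the prior

We now use the fact that (10) holds for every step size.

**The noise does not dominate.** Suppose that $N(h_n)/\bar R(h_n)\to0$ along a sequence $h_n\to0$. Let $\varrho_n$ be the point mass at $h_n$ with weight $1/\bar R(h_n)$. Then Lemma 3 gives $G_\infty\in\mathcal L$, contrary to (12). Thus $\Lambda=O(N)$.

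**Limit spectra.** Let $\pi_h$ be the image of the probability measure $g(h\omega)S(\omega)\,d\omega/N(h)$ under $\omega\mapsto h\omega$. We regard it as a measure on the compact space $\mathbb R\cup\{\infty\}$. Let $\pi_*$ be a weak limit of $\pi_{h_n}$ for some $h_n\to0$, and put $\tau(d\xi)=(1+\xi^2)^p\,\pi_*(d\xi)$ on $\mathbb R$.

For $\psi\in C_c^\infty(0,\infty)$, the function

$$\xi\mapsto g(\xi)^{-1}\int\psi(\lambda)\,\hat\mu(\lambda\xi)\overline{\hat\mu'(\lambda\xi)}\,d\lambda$$

is continuous on $\mathbb R$. By the Riemann–Lebesgue lemma, it tends to $\langle\mu,\mu'\rangle_\infty\int\psi$ at infinity. So (6) yields

$$\begin{aligned}&\lim_n\frac1{N(h_n)}\int\psi(\lambda)\,(\mu_{\lambda h_n}Z,\mu'_{\lambda h_n}Z)_\chi\,d\lambda\\&\qquad=\int\Big[\int\psi(\lambda)\lambda^{2p}\hat K(\lambda\xi)\overline{\hat K'(\lambda\xi)}\,d\lambda\Big]\tau(d\xi)+\pi_*(\{\infty\})\langle\mu,\mu'\rangle_\infty\int\psi,\end{aligned}\tag{13}$$

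where $K,K'$ are the Peano kernels of $\mu,\mu'$.

**The measure $\tau$ has a polynomial density.** Apply (13) to $\ell$ and $B^ju$ with $j>k$. Their measures have no common atom, so the noise does not contribute to their product. By (10), $\gamma_{-j}(h)=o(N(h))$. Hence the integral against $\tau$ in (13) vanishes.

For this pair, $\hat K\overline{\hat K'}=e^{ij\xi}\hat\Theta(\xi)$. Here $\Theta$ is integrable, compactly supported and independent of $j$, and $\int\Theta=C_*$ by (8). Given $\zeta\in C_c^\infty(0,\infty)$, choose $\psi(\lambda)=j\zeta(j\lambda)\lambda^{-2p}$. We obtain

$$\iint\Theta(w)\,\hat\zeta\big(-\xi(1-w/j)\big)\,dw\,\tau(d\xi)=0\qquad\text{for all }j>k.$$

The function $\hat\zeta$ decreases rapidly and $\tau$ has polynomial growth. Letting $j\to\infty$ therefore gives $C_*\int\hat\zeta(-\xi)\,\tau(d\xi)=0$.

Since $\tau$ is even, its Fourier transform is supported at the origin. So $\tau$ has an even polynomial density. This density has degree at most $2p-2$, because $\pi_*$ is finite. Thus

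$$\tau(d\xi)=\frac1{2\pi}\sum_{j=1}^p\tau_j\,\xi^{2p-2j}\,d\xi.\tag{14}$$

**No mass escapes to infinity.** Let $\psi\ge0$ with $\int\psi=1$, and let $\varrho_n$ be the image of $\psi(\lambda)\,d\lambda/N(h_n)$ under $\lambda\mapsto\lambda h_n$. Pass to a subsequence along which $\int\bar R\,d\varrho_n$ converges. By (7), (13) and (14), Lemma 3 applies with

$$b_j=\tau_j\int\psi(\lambda)\lambda^{2j-1}d\lambda\quad(1\le j\le p),\qquad b_\infty\ge\pi_*(\{\infty\}).$$

By (12), there is a linear functional that vanishes on $\mathcal L$ and equals $1$ at $G_\infty$. It gives $b_\infty\le C\sum_{j\le p}|b_j|$, with $C$ independent of $\psi$. Concentrating $\psi$ near $0$ shows that $\pi_*(\{\infty\})=0$.

**Only one power occurs.** We use the standard argument that a limit set contains no proper attractor [2]. For a probability measure on $\mathbb R\cup\{\infty\}$, let $\mathcal T_\lambda$ multiply it by $g(\lambda\xi)/g(\xi)$, normalize it, and take its image under $\xi\mapsto\lambda\xi$. This operation is jointly continuous in $\lambda$ and the measure, and $\pi_{\lambda h}=\mathcal T_\lambda\pi_h$.

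In (14), $\mathcal T_\lambda$ replaces $\tau_j$ by $\lambda^{2j-1}\tau_j$, up to normalization. Let $\pi^{(j)}$ be the fixed point in which only $\tau_j$ is nonzero. As $\lambda\to0$, the measure $\mathcal T_\lambda\pi_*$ tends to the $\pi^{(j)}$ with the smallest index present in $\pi_*$. As $\lambda\to\infty$, it tends to the one with the largest index.

Let $q$ be the smallest index present in any limit $\pi_*$. The set of limits is closed and invariant under $\mathcal T_\lambda$, so $\pi_{h_n}\to\pi^{(q)}$ for some $h_n\to0$.

Suppose that $\pi_h$ does not converge to $\pi^{(q)}$, and fix a metric for weak convergence. Choose $\varepsilon>0$ smaller than $\limsup_{h\to0}\operatorname{dist}(\pi_h,\pi^{(q)})$ and smaller than the distance from $\pi^{(q)}$ to every other $\pi^{(j)}$. Let $h_n'$ be the largest $h<h_n$ with $\operatorname{dist}(\pi_h,\pi^{(q)})=\varepsilon$. Since $\pi^{(q)}$ is a fixed point, $h_n/h_n'\to\infty$. A limit point $\pi_*$ of $\pi_{h'_n}$ therefore satisfies

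$$\operatorname{dist}(\pi_*,\pi^{(q)})=\varepsilon,\qquad\operatorname{dist}(\mathcal T_\lambda\pi_*,\pi^{(q)})\le\varepsilon\quad\text{for all }\lambda\ge1.$$

By the second relation, the largest index in $\pi_*$ is $q$. Minimality of $q$ then gives $\pi_*=\pi^{(q)}$, which contradicts the first relation. Hence $\pi_h\to\pi^{(q)}$.

Put $v(h)=2\pi N(h)\big/\int g(\xi)\xi^{-2q}d\xi$. The convergence of $\pi_h$ and (6) give

$$\frac{v(\lambda h)}{v(h)}\to\lambda^{2q-1},\qquad\frac{(\mu_hZ,\mu_h'Z)_\chi}{v(h)}\to\langle\mu,\mu'\rangle_q.\tag{15}$$

By Lemma 3 with point masses, every limit point $r$ of $\bar R(h)/v(h)$ satisfies

$$G_q+rG_\infty\in\mathcal L.\tag{16}$$

By (12), there is only one such $r$.

### 3.4 Identification of the weights

The polynomial $\varphi$ vanishes at neither $0$ nor $1$, and it is coprime to $\beta$. So (11) and (16) imply that $\varphi$ divides $E_{q,r}$. The zeros of $\varphi$ lie in $|x|\ge1$, and $E_{q,r}$ has none on the unit circle. Hence $\varphi$ divides $\varphi_{q,r}$.

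The degree bound in (16) reads $\deg(\varphi F_q-\beta E_{q,r})\le\deg\varphi+q+d$. Since $\deg F_q=q$, it follows that

$$\deg\beta+\deg\varphi_{q,r}\le\deg\varphi+q+d.\tag{17}$$

Thus $\beta\varphi_{q,r}/\varphi$ is $x^d$ times a polynomial of degree at most $q$. By (2) and (5), its difference from $\beta^d_{q,r}$ vanishes at $x=1$ to order at least $\min(p,q+1)$. We have proved the following.

**Theorem 2** *Let a model weakly reproduce a method of order $p$ other than the Euler method of lag $d$. For every window, there are $q\in\{1,\dots,p\}$, $r\ge0$ and a positive function $v$ such that:*

*(i) The rescaled second moments of the prior converge to those of the IWP($q$), in the sense of (15), and $\bar R(h)/v(h)\to r$.*

*(ii) The polynomial $\varphi$ divides $\varphi_{q,r}$, inequality (17) holds, and*

$$\frac{\beta}{\varphi}=\frac{\beta^d_{q,r}+\kappa\,x^d(1-x)^q}{\varphi_{q,r}}$$

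*for some $\kappa\in\mathbb R$. If $q<p$, then $\kappa=0$ and the method is $M^d_{q,r}$.*

### 3.5 The last coefficient

It remains to exclude $q=p$. Only this step uses the rate in Definition 2.

**Proposition 1** *If the model reproduces the method, then $q<p$ in Theorem 2.*

*Proof* Suppose that $q=p$. Since $N$ is monotone, (15) implies $\Lambda(h)=O(h^{2p-1-2\varepsilon})$ for every $\varepsilon>0$. Hence

$$\|\ell\|_\chi=O(h^{p-1/2-\varepsilon}),\qquad\|D\|_\chi=o(h^p).\tag{18}$$

For any other window, the same argument gives at least $N(h)+\bar R(h)=O(h^{3/4})$. Thus $\int_{|\omega|>\Omega}S\,d\omega=O(\Omega^{-3/4})$ for every window. It follows that $Z^{(p)}\in H_{\rm loc}^{1/4-p}(0,T)$, and so $Z\in H^{1/4}_{\rm loc}(0,T)$.

Fix $s\in I$, and let $X$ be a square integrable function of $Y|_{[0,s]}$. We claim that

$$t\mapsto\mathbb E[XZ(t)]\ \text{ is a polynomial of degree less than }p\text{ on }I\cap(s,T).\tag{19}$$

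By density, we may take $X=\Phi\big(Y(0),\int\psi_1Z,\dots,\int\psi_nZ\big)$ with $\Phi$ bounded and Lipschitz and $\psi_i\in C_c^\infty(0,s)$. Define $X_h(t)$ by replacing each integral with the Riemann sum $h\sum_{j\in\mathbb Z}(\psi_iz)(t-jh)$.

We estimate the mean square error of this sum, averaged over $t$. The noise contributes $h\int\psi_i^2R_h=O(h^{7/4})$. By Parseval's identity, the remaining contribution is

$$\sum_{l\ne0}\big\|\widehat{\psi_iZ}(l\Omega)\big\|^2,\qquad\Omega=2\pi/h.$$

Its average over $\Omega\in[\Omega_0,2\Omega_0]$ is at most

$$\frac2{\Omega_0}\int_{|\omega|\ge\Omega_0}\big\|\widehat{\psi_iZ}(\omega)\big\|^2d\omega=O(\Omega_0^{-3/2}).$$

Summing over $i$, we find a sequence $h\to0$ along which $\int_0^T\|X-X_h(t)\|^2dt=O(h^{3/2})$.

Let $\zeta\in C_c^\infty(I\cap(s,T))$. For $t\in\operatorname{supp}\zeta$ and small $h$, we have $X_h(t)\in\mathcal V(t-kh)$. By (9), $\ell(t)-D(t)$ is orthogonal to this space. So (18) gives, along the sequence,

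$$\int\zeta\,\mathbb E[X\ell]\,dt=\int\zeta\,\mathbb E\big[(X-X_h)\ell+X_hD\big]\,dt=o(h^p).$$

On the other hand, $X$ is independent of the noise. Moving the measure of $\ell$ onto $\zeta$ and using (8), we find that the left side equals

$$(-1)^pC_*h^p\int\zeta^{(p)}(t)\,\mathbb E[XZ(t)]\,dt+O(h^{p+1}).$$

The last integral must vanish for every $\zeta$, which proves (19).

The conditional expectation $\mathbb E[e(s)\,|\,Y]$ depends only on $Y|_{[0,s]}$, and the noise at later mesh points is independent of $e(s)$. Hence, for fixed $n\ge p$, (19) gives $\mathbb E[e(t-(n+1)h)\,u(t)]=0$ whenever $t$ and $t-(n+1)h$ lie in $I$. Also $\mathbb E[e(t+dh)\,u(t)]=0$, since $u(t)\in\mathcal V(t+dh)$. Subtracting these two identities yields

$$\sum_{j=-d}^n\mathbb E[a(t-jh)\,u(t)]=0.$$

For the remaining $t$, we have $\chi(t)=O(h^{2p+2})$. Integrating against $\chi^2$ and applying Lemma 1(a), we get $\sum_{j=-d}^nc_j(h)=o(\Lambda)$.

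Taking $n$ large, Lemma 3 now shows that $G_p+rG_\infty$ vanishes at $x=1$. But let $\xi\to0$ in the first line of (11) with $q=p$. The term $l=0$ tends to $C_*\neq0$ by (8), and the sum of the others tends to zero. This is a contradiction. ∎

Theorem 2 and Proposition 1 prove the necessity in Theorem 1.

## 4 Models for the admissible methods

We index by the mesh $t_n=\theta+nh$ and write $P_n$ for $P_{t_n}$. All estimates are uniform in $\theta$. The models below are centered Gaussian, so on their Gaussian space $P_n$ is the projection onto the linear span of $Y(0),z_0,\dots,z_{n-d}$.

### 4.1 Integrated Wiener processes

**Proposition 2** *Let $Y^{(q)}(t)=Y^{(q)}(0)+W(t)$, where $W$ is a standard Wiener process and $(Y(0),\dots,Y^{(q)}(0))$ is centered Gaussian and independent of $W$. Let $R_h=rh^{2q-1}$. Then the defect for $M^d_{q,r}$ satisfies $\|D(t)\|=O(e^{-c/h})$ on every compact subset of $(0,T]$, for some $c>0$.*

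*Proof* Rescale time and amplitude so that the step size is one and the noise variance is $r$. The initial state then has a norm bounded by a power of $1/h$. Call a quantity *negligible* if it is $O(h^{-C}\vartheta^n)$ for some $C$ and some $\vartheta<1$. On a compact subset of $(0,T]$, $n$ is of order $1/h$, so it suffices to show that $D_n$ is negligible.

Write $\varphi=\varphi_{q,r}$ and $\beta=\beta^d_{q,r}$. Let $y_n$ solve $(1-B)\varphi(B)y=\beta(B)z$ with $y_n=z_n=0$ for $n<0$. This sequence also satisfies the recurrence with common factors cancelled. Put $\tilde e_n=Y(t_n)-y_n$. Then $m_n-y_n=P_n\tilde e_n$, so it is enough to show that

$$P_n\tilde e_n-P_{n-1}\tilde e_{n-1}=P_{n-1}(\tilde e_n-\tilde e_{n-1})+(P_n-P_{n-1})\tilde e_n\tag{20}$$

is negligible.

In this proof, let $u_j=(1-B)^qz_j$ for $j\ge q$. With $\mathcal B$ the cardinal B-spline on $[0,q]$,

$$u_j=\int\mathcal B(t_j-s)\,dW(s)+\sqrt r\,(1-B)^q\eta_j.$$

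This sequence is stationary with covariance generating function $E_{q,r}$.

For $n>q$, the local error $\ell_n=\varphi(B)(1-B)\tilde e_n$ depends only on the increments of $W$ and the noise in $[t_{n-q-1},t_n]$. The computation (11), with $q$ in place of $p$, gives

$$\sum_j\mathbb E[\ell_nu_{n+j}]\,x^{-j}=\varphi\,\mathcal C,\qquad\mathcal C=\frac{F_q-\beta E_{q,r}/\varphi}{(1-x)^q},$$

where the left side is read for the stationary extension.

With $x=e^{-s}$, Equation (4) gives $F_q/E_{q,r}=(1-x)/s+O(s^{2q})$. Together with (5), this shows that the numerator of $\mathcal C$ vanishes to order at least $q+1$ at $x=1$. The numerator is a Laurent polynomial of degree at most $q+d$. Hence $\mathcal C=\sum_{j\ge-d}c_jx^{-j}$ is a Laurent polynomial with $\mathcal C(1)=0$.

Fix a large $n_0$ and let $j>n_0$. For $n>q$, the sequences $\mathbb E[(\tilde e_n-\tilde e_{n-1})u_j]$ and $c_{j-n}$ satisfy the same recurrence in $n$. Both vanish for $1\le n\le q$, so they are equal. Since $\mathbb E[\tilde e_0u_j]=0$, summation gives

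$$\mathbb E[\tilde e_nu_j]=\mathcal C(1)=0,\qquad n_0<j\le n-d.\tag{21}$$

It remains to control the first observations. Let $\Pi$ project onto the span of the initial state, $W|_{[0,t_{n_0}]}$ and $\eta_0,\dots,\eta_{n_0}$. Every linear combination $X$ of the data can be written as

$$X=X_0+\sum_{n_0<j\le n-d}s_ju_j,\qquad X_0\in\operatorname{span}\{Y(0),z_0,\dots,z_{n_0}\}.$$

The B-splines that do not vanish on a given mesh interval are linearly independent there. Therefore

$$\|X\|^2\ge\|X-\Pi X\|^2\ge\int_{t_{n_0}}^\infty\Big(\sum_js_j\mathcal B(t_j-s)\Big)^2ds\ge c\sum_js_j^2.\tag{22}$$

It follows that also $\|X_0\|\le C\|X\|$. By duality, every $\Xi$ in the Gaussian space satisfies

$$\|P_n\Xi\|\le C\|\Pi\Xi\|+C\Big(\sum_{n_0<j\le n-d}\mathbb E[\Xi u_j]^2\Big)^{1/2}.\tag{23}$$

For $n>n_0+q+1$, we have $\Pi\ell_n=0$. So $\Pi(\tilde e_n-\tilde e_{n-1})$ solves the homogeneous recurrence with polynomial $\varphi$, and it is negligible. By (21) and (23), the first term in (20) is negligible.

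For the second term, write $1/\varphi=\sum_if_ix^i$ and take $\Xi=\sum_{n_0<j\le n-d}f_{n-d-j}u_j$. This variable differs by $O(\vartheta^n)$ from the innovation $\varphi(B)^{-1}u_{n-d}$ of the two-sided stationary sequence. That innovation has a fixed positive variance and is orthogonal to all $u_j$ with $j<n-d$. Moreover, $\Pi u_j=0$ for $j>n_0+q$.

So (23) shows that $P_{n-1}\Xi$ is negligible. The vector $\Xi-P_{n-1}\Xi$ spans the range of $P_n-P_{n-1}$, and its norm is bounded below. By (21), $\tilde e_n\perp\Xi$. Hence

$$\|(P_n-P_{n-1})\tilde e_n\|\le C\|\tilde e_n\|\,\|P_{n-1}\Xi\|.$$

This is negligible, because $\|\tilde e_n\|$ is bounded by a power of $1/h$. ∎

If the initial state is nondegenerate, the covariance matrix of $(Y(0),z_0,\dots,z_{n_0})$ has an inverse bounded by a power of $1/h$. Indeed, in the original units its entries are bounded and the successive conditional variances are at least $ch^{2q-1}$. By (22), the coefficients of $D$ as a linear form in the data are then exponentially small as well. The Kalman filter therefore follows $M^d_{q,r}$ on every bounded data sequence, including one produced by evaluating $f$.

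### 4.2 Euler's methods

**Proposition 3** *Let $Y(0)=0$ and $Z(t)=Z(0)+\int_0^tW(s)\,ds$, with $Z(0)$ standard normal and independent of $W$. Let $R_h=1$. This model reproduces the Euler method of lag $d$ with $\delta(h)=O(h^{2/3})$.*

*Proof* The variable $\sum_{j\le n-d}\eta_j-Z(0)$ is uncorrelated with each of $z_0,\dots,z_{n-d}$. Hence

$$\frac{m_n}h-\sum_{j\le n-d}z_j=P_nQ_n,\qquad Q_n=\frac{Y(t_n)}h-\sum_{j\le n-d}Z(t_j)-Z(0).$$

Thus $D_n=P_n(Q_n-Q_{n-1})+(P_n-P_{n-1})Q_{n-1}$. The first term has norm $O(h)$, because $Z$ is Lipschitz in mean square.

The innovation of $z_{n-d}$ has variance at least one. So the norm of the second term is at most

$$\|(\mathrm{Id}-P_{n-1})Q_{n-1}\|\;\|(\mathrm{Id}-P_{n-1})Z(t_{n-d})\|.$$

Let $t_n$ stay away from $0$. For $s\le t_n$, the average of the $\lceil h^{-2/3}\rceil$ nearest available observations approximates $Z(s)$ with error $O(h^{1/3})$. This bounds the second factor.

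Since $Z'$ is $\frac12$-Hölder in mean square, the trapezoidal rule writes $Q_{n-1}$ as a bounded linear combination of $Z(0)$, $Z(t_0)$ and $Z(t_{n-1})$, up to $O(h^{1/2})$. So the first factor is also $O(h^{1/3})$. Hence $\|D_n\|=O(h^{2/3})$, while $\|\ell_n\|\ge1$. ∎

This completes the proof of Theorem 1.

## 5 On the connection to Adams and backward differentiation formulas

The negative entries of Table 1 need only Theorem 2, so they hold without any rate in (3).

**Corollary 1** *The Adams–Bashforth methods, Adams–Moulton methods and BDFs of orders one and two are reproduced by a model. No convergent member of these families of order at least three is weakly reproduced by any model. The same holds for every weakly stable method.*

*Proof* The positive cases follow from Sec. 2.4 and Propositions 2 and 3. A weakly stable method is impossible because $\varphi$ divides $\varphi_{q,r}$, which has no zeros on the unit circle.

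Adams methods have $\varphi=1$, so (17) gives $\deg\beta\le1+d$. An Adams–Moulton method of order $p\ge3$ has $d=0$ and $\deg\beta=p-1\ge2$. An Adams–Bashforth method of order $p\ge3$ has $\deg\beta=p\ge3$. Both violate the bound.

The BDF of order $p\ge3$ has

$$\frac{\varphi(x)}{\varphi(1)}=\sum_{j=1}^p\frac{(1-x)^{j-1}}j=\frac{-\log x}{1-x}+O\big((1-x)^p\big).$$

Hence $H=\varphi(x)\varphi(1/x)/\varphi(1)^2$ is a polynomial of degree $p-1$ in $U$, and $H=1+U/12+O(U^2)$.

By Theorem 2, $H$ divides $E_{q,r}$, whose degree in $U$ is at most $q\le p$. So $q\ge p-1\ge2$, and the quotient has degree at most one. For $q\ge2$, Equation (4) gives $E_{q,r}=1-qU/12+O(U^2)$. Therefore

$$E_{q,r}=H\cdot\Big(1-\frac{q+1}{12}\,U\Big).$$

At $x=-1$, we have $U=4$ and $H\ge0$, so the right side is not positive. This contradicts (4). ∎

**Corollary 2** *For each lag $d$ and each $p\ge2$, exactly one method of order $p$ is reproduced by a model with exact observations. It is $M^d_{p-1,0}$, and every such model satisfies (15) with $q=p-1$.*

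*Proof* If $R_h=0$, then $r=0$ in Theorem 2, and Proposition 1 shows that the method is $M^d_{q,0}$.

Dahlquist's first barrier [3], [6, §III.3] states that a convergent $k$-step method has order at most $k$ if it is explicit. It also states that the order is at most $k+1$, unless $k$ is even and all $k$ characteristic roots lie on the unit circle.

Before any cancellation, $M^1_{q,0}$ is an explicit $(q+1)$-step formula, and $M^0_{q,0}$ is a $q$-step formula with only one root on the unit circle. Both therefore have order exactly $q+1$. Existence follows from Proposition 2. ∎

## 6 Conclusions

We have classified the convergent linear multistep methods that are posterior means of a globally defined model. Integrated Wiener processes produce all of them, and non-Gaussian, non-Markov or non-stationary priors add none. In particular, the third order method found in [10] is the only third order filtering formula for exact observations. The dependence on the mesh in the probabilistic Adams methods of [13] cannot be removed beyond order two.

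The result has three limits. Under weak reproduction alone, Theorem 2 leaves the single coefficient $\kappa$ undetermined, and we do not know whether this admits further methods. We have not identified all priors that reproduce Euler's methods. Finally, the proof uses all small step sizes and all positions of the mesh, so it does not apply to a prior designed for one fixed sequence of meshes.

## Appendix A Proof of Lemma 1

We distinguish points where $\chi_0$ is small from points where it is not. Let $s$ range over a fixed bounded set and let $0\le j\le p$.

If $\chi_0(t)\le\sqrt h$, then $\chi_0(t-hs)=O(\sqrt h)$. Since $|\chi^{(j)}|\le C\chi_0^{2p+2-j}$, we get

$$\partial_s^j\,\chi(t-hs)=O(h^{p+1}).\tag{24}$$

If $\chi_0(t)>\sqrt h$, then $\chi_0(t-hs)/\chi_0(t)-1$ and its first $p$ derivatives in $s$ are $O(\sqrt h)$. So $w_t(s)=\chi(t)/\chi(t-hs)-1$ satisfies

$$\partial_s^jw_t(s)=O(\sqrt h).\tag{25}$$

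Together, these estimates give $|\chi(t-hs)-\chi(t)|\le C\sqrt h\,\chi(t)+Ch^{p+1}$. This proves (a).

For (b), let $\mu=K^{(p)}$ and define

$$X_\mu(t)=h^p\int\Gamma(t-hs)K(s)\,ds=\int Z(t-hs)\;\partial_s^p\big[\chi(t-hs)K(s)\big](ds).$$

Here and below, identities obtained by partial integration hold for smooth $Z$ and extend to continuous $Z$ by mollification.

The Fourier transform of $X_\mu$ is $\hat\mu(h\omega)\hat\Gamma(\omega)/(i\omega)^p$. By Plancherel's theorem, $\int\mathbb E[X_\mu X_{\mu'}]\,dt$ is the integral in (6), and $X_\mu$ has norm $O(N^{1/2})$ in $L^2(dt\otimes\mathbb P)$. It therefore suffices to show that $\Delta=\chi\,\mu_hZ-X_\mu$ has norm $o(N^{1/2})$.

Where $\chi_0(t)\le\sqrt h$, both terms of $\Delta(t)$ are $O(h^{p+1})$ by (24), and $\Delta$ has bounded support. This part is $O(hN^{1/2})$.

For the other part, put $V=h^p(1+h\partial_t)^{-p}\Gamma$. This is a continuous function with $\int\|V(t)\|^2dt=N(h)$. Where $\chi_0(t)>\sqrt h$,

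$$\Delta(t)=h^p\int\Gamma(t-hs)\,w_t(s)K(s)\,ds=\int V(t-hs)\;\big[(1+\partial_s)^p(w_tK)\big](ds).$$

By (25), the measure in brackets is dominated by $C\sqrt h\sum_{j\le p}|K^{(j)}|$. This measure is finite and independent of $t$. Minkowski's inequality bounds the norm of this part by $C\sqrt h\,N(h)^{1/2}$. ∎
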